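# Measuring all quantum $f$-divergences simultaneously with optimal finite-size effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the distinguishability of two unknown $d$-dimensional states. A single projective measurement, fixed by the numbers of copies, attains at once the Cramér–Rao type bounds of the relative entropy, of the Helstrom error at every regular prior, and of all smooth hockey-stick $f$-divergences. It is the joint spectral measurement of the higher Hamiltonians of the Gaudin model. With $N$ copies of each state, its finite-size correction has order $\min\{d^2/N,d/\sqrt N\}/\log^2d$, and this order is optimal. The same outcome estimates the Helstrom error for every prior with the optimal sample complexity of the trace distance alone. The family of estimated quantities is maximal among unitarily invariant ones. In particular, the fidelity cannot be added when $d\ge3$.

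## 1 Introduction

No single number describes how well two states $\rho$ and $\sigma$ can be distinguished. In asymmetric testing, the relevant quantity is the relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. Under the prior $(1-p,p)$, the minimum error probability is $(1-H_p)/2$, where
$$H_p:=\|Y_p\|_1,\qquad Y_p:=(1-p)\rho-p\sigma .$$
We call $p\mapsto H_p$ the Helstrom curve, and we call $p$ regular when $Y_p$ is invertible. The curve contains the trace distance $H_{1/2}$ and determines all hockey-stick divergences. After a change of variable, the $f$-divergences of Hirche and Tomamichel [3] are its weighted averages
$$D_f(\rho\|\sigma)=\int_0^1\frac{f''(p/(1-p))}{2(1-p)^3}\big(H_p-|1-2p|\big)\,dp. \tag{1}$$
By Frenkel's formula [2], $f(x)=x\log x$ gives $D(\rho\|\sigma)$.

Classically, one data set serves for all these quantities. In the quantum case, the optimal observables for different quantities do not commute, and they depend on the unknown states. One would therefore expect that the target has to be chosen before the copies are measured.

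The paper [1] showed that the dependence on the unknown state can be removed for one target. When $\sigma$ is known, a measurement based on the Schur transform attains the Cramér–Rao type bound for $D(\rho\|\sigma)$ from $n$ copies. Its correction to the root mean square error is $O(d^2n^{-1}\log n)$. That paper left the case of unknown $\sigma$ open. Later, the papers [5,6,7] determined the sample complexities of the von Neumann entropy and of the trace distance up to constant factors. The paper [8] proved the asymptotic efficiency of U-statistics for a given polynomial functional, and the paper [9] derived limit distributions of plug-in estimators of divergences. The optimality statements in these works concern one target at a time.

This paper shows that the target need not be chosen, even when both states are unknown. We proceed in three steps.

First, we identify the measurement. The optimal unbiased estimators of $\operatorname{Tr}(a_1\rho+a_2\sigma)^k$, for all $a_1,a_2,k$, turn out to be higher Hamiltonians of the Gaudin model, which are known to commute [10,11,12]. Their joint measurement is a two-state counterpart of weak Schur sampling [4].

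Second, we evaluate its finite-size performance. Our main theorem estimates $\operatorname{Tr}X\log X$ for complex combinations $X=a_1\rho+a_2\sigma$. It gives the exact Cramér–Rao term and a correction of optimal order, with no condition on eigenvalues or spectral gaps. The divergences above follow by integration over $(a_1,a_2)$.

Third, we prove a converse. At almost every pair of states, a unitarily invariant quantity is compatible with the Helstrom curve only if the curve already determines it to first order.

Section 2 formulates the Cramér–Rao type bound. Section 3 gives the measurement and its error bounds. Section 4 treats increasing dimension and the optimality of the correction. Section 5 proves the converse, and Section 6 discusses what remains open. The theorems of Section 3 are proved in the appendices.

## 2 Cramér–Rao type bound

We are given the state $\Omega:=\rho^{\otimes n}\otimes\sigma^{\otimes m}$, where $\rho$ and $\sigma$ act on $\mathbb C^d$. Throughout, we assume
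$$N:=\min\{n,m\}\ge d\ge2 .$$
States are positive definite unless stated otherwise. Logarithms are natural, and $c$ denotes an absolute constant that may change from line to line. For $\tau\ge0$, we write $\|A\|_\tau^2:=\operatorname{Tr}A\tau A^\dagger$.

Let $F$ be a real or complex $C^1$ functional of the pair of states. Its gradient $(F_1,F_2)$ is defined by
$$dF=\operatorname{Tr}F_1\,d\rho+\operatorname{Tr}F_2\,d\sigma,\qquad \operatorname{Tr}\rho F_1=\operatorname{Tr}\sigma F_2=0 .$$
With superscripts indicating tensor factors, we define
$$\mathcal L[F]:=F(\rho,\sigma)I+\frac1n\sum_{l\le n}F_1^{(l)}+\frac1m\sum_{l>n}F_2^{(l)}.$$
This operator depends on the unknown states. For real $F$ and $G$, we put
$$C(F):=\|\mathcal L[F]-F\|_\Omega^2=\frac{\operatorname{Tr}\rho F_1^2}{n}+\frac{\operatorname{Tr}\sigma F_2^2}{m},$$
$$\omega(F,G):=\frac{\operatorname{Im}\operatorname{Tr}\rho F_1G_1}{n}+\frac{\operatorname{Im}\operatorname{Tr}\sigma F_2G_2}{m}.$$
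For $F=D$, the numerator $\operatorname{Tr}\rho F_1^2$ is the relative varentropy, as in [1]. The second term of $C(F)$ is the price of not knowing $\sigma$.

The following is a form of Holevo's bound [13] on the mean square error (MSE).

**Proposition 1.** *If one measurement gives locally unbiased estimates $\hat F$ and $\hat G$ of $F$ and $G$ at $(\rho,\sigma)$, then $\operatorname{MSE}(\hat F)\ge C(F)$, $\operatorname{MSE}(\hat G)\ge C(G)$, and*
$$\big(\operatorname{MSE}(\hat F)-C(F)\big)\big(\operatorname{MSE}(\hat G)-C(G)\big)\ge\omega(F,G)^2. \tag{2}$$

*Proof.* For real $t$, put $E=F+itG$. Let $A$ be the integral of $\hat F+it\hat G$ against the POVM. By local unbiasedness and complex linearity, $\operatorname{Tr}\dot\Omega(A-\mathcal L[E])=0$ whenever $\dot\Omega$ is a derivative of $\Omega$ in a traceless direction $(\dot\rho,\dot\sigma)$, Hermitian or not.

The operator $\Omega(\mathcal L[E]-E)^\dagger$ is such a derivative. Hence $A-\mathcal L[E]$ is orthogonal to $\mathcal L[E]-E$. The Schwarz inequality for POVMs now gives
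$$\operatorname{MSE}(\hat F)+t^2\operatorname{MSE}(\hat G)\ge\|A-E\|_\Omega^2\ge C(F)+t^2C(G)-2t\,\omega(F,G).$$
As $t$ is arbitrary, the claims follow. ∎

Thus $C(F)$ is the Cramér–Rao type bound, and $\omega$ obstructs the attainment of two such bounds together.

## 3 Estimator based on Bethe algebra

The group $\mathfrak S_{n+m}$ permutes the tensor factors. For $i\le n$, $j\le m$ and $i+j\ge2$, let $Z_{ij}$ be the average of all cycles of length $i+j$ that move $i$ copies of $\rho$ and $j$ copies of $\sigma$. This operator is Hermitian.

For $a=(a_1,a_2)\in\mathbb C^2$, we write $X_a:=a_1\rho+a_2\sigma$. When $2\le k\le N$, the operator
$$\sum_{i+j=k}\binom ki a_1^ia_2^jZ_{ij} \tag{3}$$
has expectation $\operatorname{Tr}X_a^k$ in $\Omega$. Averages of permutations of this kind are minimum variance unbiased estimators [14]. We use the following result on the Bethe algebra of the Gaudin model.

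**Proposition 2** ([12, Theorem 1.3(i)]). *Fix $z_1,\dots,z_{n+m}\in\mathbb C$. For a partition $\lambda$ with irreducible character $\chi^\lambda$, put*
$$\beta^\lambda(t):=\sum_{\substack{S\subset\{1,\dots,n+m\}\\|S|=|\lambda|}}\ \sum_{\pi\in\mathfrak S_S}\chi^\lambda(\pi)\,\pi\prod_{l\notin S}(z_l+t).$$
*These elements of $\mathbb C[\mathfrak S_{n+m}]$ commute with each other for all $\lambda$ and $t$.*

**Lemma 3.** *The operators $Z_{ij}$ commute with each other.*

*Proof.* Take $z_l=0$ for $l\le n$ and $z_l=1$ for $l>n$. The indicator function of the $k$-cycles in $\mathfrak S_k$ is a linear combination of characters. Hence the span of the $\beta^\lambda(t)$ contains
$$\sum_{i+j=k}t^{n-i}(t+1)^{m-j}\binom ni\binom mj Z_{ij}$$
for every $t$. The polynomials $t^{n-i}(t+1)^{m-k+i}$ have distinct orders of vanishing at $0$, so they are linearly independent. Each $Z_{ij}$ therefore lies in this span. ∎

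Let $\mathcal B$ be the commutative $*$-algebra generated by $I$ and the $Z_{ij}$. We call the projective measurement onto their joint eigenspaces the *Bethe measurement*. It depends only on $d$, $n$ and $m$.

> **Protocol 1: Simultaneous estimation**
>
> **Step 1.** Apply the Bethe measurement to all $n+m$ copies, and record the eigenspace.
>
> **Step 2.** Choose any collection of targets $F$ from those treated below.
>
> **Step 3.** For each target, output the eigenvalue of the operator $\hat F\in\mathcal B$ on that eigenspace.

To define $\hat F$, we begin with complex entropies. Let $\mathbb A$ be the set of $a\ne(0,0)$ such that each $a_j$ either vanishes or has positive real part. For $a\in\mathbb A$, the spectrum of $X_a$ lies in the open right half-plane. We define
$$\Phi_a:=\operatorname{Tr}X_a\log X_a,\qquad q(a):=\max_{j:\,a_j\ne0}\frac{|a_j|^2}{\operatorname{Re}a_j}.$$
The finite-size effect is described by
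$$\mathcal E:=\frac1{\log^2d}\min\Big\{\frac{d^2}N,\frac d{\sqrt N}\Big\}.$$

**Theorem 4.** *There are explicit operators $\hat\Phi_a\in\mathcal B$ for $a\in\mathbb A$, independent of the states and satisfying $\hat\Phi_{\bar a}=\hat\Phi_a^\dagger$, with the following property. For all $\rho$ and $\sigma$, there are numbers $b_a$ such that*
$$|b_a|\le c\,q(a)\mathcal E,\qquad \big\|\hat\Phi_a-\mathcal L[\Phi_a]-b_a\big\|_\Omega\le c\,d^{-1/3}q(a)\mathcal E. \tag{4}$$

The proof is in Appendix A. In words, the noncommuting and state-dependent operators $\mathcal L[\Phi_a]$ are all close to one fixed commuting family.

We say that a real functional $F$ is *representable with cost $Q$* on an open set of pairs if, on that set,
$$F=F_0+\operatorname{Re}\int\Phi_a\,\mu(da),\qquad\int q(a)\,|\mu|(da)\le Q .$$
Here $F_0$ is a constant, and $\mu$ is a complex measure on $\{a\in\mathbb A:\frac12\le\max_j|a_j|\le3\}$. We then use the Hermitian operator
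$$\hat F:=F_0+\operatorname{Re}\int\hat\Phi_a\,\mu(da).$$

On this range of $a$, we have $\max_j\operatorname{Re}a_j\ge1/(4q(a))$. Hence the formula $\log X=\int_0^\infty(e^{-t}-e^{-tX})\,dt/t$ gives $\|\log X_a\|=O(q(a))$, locally uniformly in the states. We may thus differentiate under the integral, and $F$ is $C^1$. Applying (4) to $a$ and $\bar a$ and integrating, we obtain a number $b$ with
$$|b|\le cQ\mathcal E,\qquad\|\hat F-\mathcal L[F]-b\|_\Omega\le c\,d^{-1/3}Q\mathcal E. \tag{5}$$
Since $\operatorname{MSE}(\hat F)=\|\hat F-F\|_\Omega^2$, the triangle inequality yields
$$\boxed{\ \operatorname{MSE}(\hat F)\le\Big(\sqrt{C(F)}+cQ\mathcal E\Big)^2.\ } \tag{6}$$

**Theorem 5.** *Each functional below is representable with cost $cQ$ on an open set containing all the indicated pairs. Hence one run of Protocol 1 gives estimates of all of them that satisfy (5) and (6).*

1. *The Holevo information of $(\rho,\sigma)$ under any prior, for all pairs, with $Q=1$.*
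2. *The relative entropy $D(\rho\|\sigma)$, for $\rho\le\kappa\sigma$, with $Q=\kappa$.*
3. *The average $H[w]:=\int w(p)H_p\,dp$, for all pairs, where $w\in C^2(\mathbb R)$ is real and supported in $[-1,2]$. For any $0<\eta\le1$, one can take*
$$Q=\eta^{-1}\|w\|_{L^1}+\|w'\|_{L^1}+\eta\|w''\|_{L^1}.$$
4. *The divergence $D_f(\rho\|\sigma)$ with $f\in C^4(0,\infty)$, for $\kappa^{-1}\sigma\le\rho\le\kappa\sigma$, with $Q$ depending only on $f$ and $\kappa$.*

The proof is in Appendix B. For fixed $d$, we have $\mathcal E=O(1/N)$, so all these Cramér–Rao type bounds are attained together to first order. The parameter $\kappa$ enters only the classical processing. Letting it grow slowly with $N$ gives $\operatorname{MSE}(\hat F)\le C(F)+o(1/N)$ at every pair.

The values $H_p$ themselves are obtained by smoothing. Fix a smooth even probability density $w_0$ supported in $[-1,1]$, and put
$$w_{p,\eta}(x):=\eta^{-1}w_0\big((x-p)/\eta\big).$$
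The cost of $H[w_{p,\eta}]$ is at most $c/\eta$. Near a regular prior, $H_p$ is jointly smooth in $(p,\rho,\sigma)$. The values and gradients of $H[w_{p,\eta}]$ and $H_p$ then differ by $O(\eta^2)$. Thus, for fixed states and every regular $p\in[0,1]$, the choice $\eta=N^{-1/3}$ estimates $H_p$ with root mean square error at most
$$\sqrt{C(H_p)}+O(N^{-2/3}).$$

The estimates are also jointly normal in the limit, as shown in Appendix C.

**Theorem 6.** *Fix $d,\rho,\sigma$ and finitely many functionals that are representable near $(\rho,\sigma)$. As $n=m\to\infty$, the variables $\sqrt n(\hat F-F)$ converge jointly in distribution to a centered Gaussian vector. The covariance of the components $F$ and $G$ is $\operatorname{Re}(\operatorname{Tr}\rho F_1G_1+\operatorname{Tr}\sigma F_2G_2)$.*

## 4 Analysis with increasing $d$

The constants in (6) do not depend on $d$. If $Q$ is bounded and $NC(F)$ is bounded away from zero, the Cramér–Rao type bound is therefore attained once $N\gg d^4/\log^4d$. Far fewer copies suffice to make the error small.

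**Theorem 7.** *Suppose that $\mathcal E\le1$. Protocol 1 gives a random curve $(\hat H_p)_{p\in[0,1]}$ such that all states $\rho$ and $\sigma$, including singular ones, satisfy*
$$\max_p\mathbb E(\hat H_p-H_p)^2\le c\,\mathcal E, \tag{7}$$
$$\mathbb E\max_p(\hat H_p-H_p)^2\le c\big(\mathcal E+d^{-2/3}\sqrt{\mathcal E}\big). \tag{8}$$

*Proof.* Put $\eta=\sqrt{\mathcal E}$ and $w=w_{p,\eta}$. The Helstrom curve is $2$-Lipschitz, so $|H[w]-H_p|\le2\eta$. The functional $H[w]$ is $2$-Lipschitz in each state for the trace norm, so $C(H[w])\le8/N$. Also, $N\ge d$ gives $\mathcal E\ge d^{3/2}/(N\log^2d)$, and hence $1/N\le cd^{-2/3}\eta^2$.

Now apply (5) with $Q=c/\eta$. The error $\hat H[w]-H_p$ is the sum of a number of size at most $c\eta$ and a random variable with second moment at most $cd^{-2/3}\eta^2$.

We use these estimates on a grid of $O(1/\eta)$ points with spacing at most $\eta$, and interpolate linearly. This gives (7). Bounding the maximum of the squared random parts by their sum gives (8). Both bounds extend to singular states by continuity. ∎

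By (7), every value of the curve is estimated with root mean square error $\epsilon\le1$ from
$$N=O\Big(\frac{d^2}{\epsilon^2\log^2d\,\max\{1,\epsilon^2\log^2d\}}\Big) \tag{9}$$
copies. By (8), the same order gives error $\epsilon$ uniformly over the curve whenever $\epsilon\ge d^{-2/3}$.

The paper [7, Theorem 1.5] proves that, for large $d$ and small $\epsilon$, the order (9) is necessary for estimating the single number $H_{1/2}$ within $\epsilon$ with bounded error probability. Hence (9) is optimal.

This lower bound also shows that Theorem 4 is sharp. Consider any sequence with $d\to\infty$, $n=m$ and $\mathcal E\le1$. Suppose that some state-independent operators with $\hat\Phi_{\bar a}=\hat\Phi_a^\dagger$, commuting or not, satisfied
$$\|\hat\Phi_a-\mathcal L[\Phi_a]\|_\Omega\le q(a)\mathcal E'$$
for all $a$ and all states, with $\mathcal E'=o(\mathcal E)$. The proof above, with $\eta=\sqrt{\mathcal E'}$, would give an observable estimating $H_{1/2}$ with error $o(\sqrt{\mathcal E})$. This contradicts the lower bound.

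**Remark 8.** For the trace distance alone, the upper bound (9) is due to [6]. That estimator measures an observable chosen after a tomography stage, and it is optimal up to a constant factor. Protocol 1 is nonadaptive and serves all priors together. Its outcome also gives the exact constant in (6) for all the functionals of Theorem 5.

**Remark 9.** For fixed $d$ and finitely many targets with $\omega=0$, asymptotic joint attainability can also be derived, under regularity conditions, from two-step methods for the Holevo bound [16]. These methods first estimate the states. For fixed $\epsilon$, the number (9) is $O(d^2/\log^4d)$, which is too small for full tomography.

## 5 Analysis on maximality

We next ask whether another measurement could handle a larger family. A functional is unitarily invariant when it is unchanged under $(\rho,\sigma)\mapsto(U\rho U^\dagger,U\sigma U^\dagger)$.

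**Theorem 10.** *Fix $d$ and the ratio $n/m$. At almost every pair $(\rho,\sigma)$, the following conditions are equivalent for every unitarily invariant real $C^1$ functional $G$.*

1. *$\omega(G,H_p)=0$ for all regular $p\in[0,1]$.*
2. *The gradient of $G$ is a linear combination of the gradients of finitely many $H_p$ with regular $p$.*

*For $d\ge3$, the fidelity $\operatorname{Tr}|\sqrt\rho\sqrt\sigma|$ violates these conditions at almost every pair.*

When the conditions fail, the right-hand side of (2) has order $N^{-2}$ for some prior. Then no locally unbiased estimator attains both $C(G)$ and $C(H_p)$ to first order. The dimension count below is a version of the classical complete integrability of systems defined by spectral curves [17].

*Proof.* Define $S_{ij}$ by $X_a^k=\sum_{i+j=k}a_1^ia_2^jS_{ij}$, and let $S_{ij}=0$ when an index is negative. We assume three conditions.

- (a) The matrices $\rho$, $\sigma$, $n\rho+m\sigma$ and $\sigma^{-1}\rho$ have simple spectra.
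- (b) The form $\det(xI-X_a)$ in $(x,a_1,a_2)$ is irreducible over $\mathbb C$.
- (c) The matrices $S_{ij}$ with $i,j\ge0$ and $i+j<d$ are linearly independent.

Condition (a) holds almost everywhere. Conditions (b) and (c) are Zariski open among complex pairs, and they are invariant under rescaling either matrix. Both hold for the clock and shift matrices $U,V$. Indeed, the determinant is then $x^d-a_1^d-a_2^d$, and the $q$-binomial theorem makes $S_{ij}$ a nonzero multiple of $U^iV^j$ for $i+j<d$. Hence (b) and (c) hold for almost every pair of states.

We regard $\omega$ as an alternating form on pairs of Hermitian matrices. By (a), its kernel $\mathcal K$ has dimension $2d$, since it consists of the pairs with $[\rho,G_1]=[\sigma,G_2]=0$. In particular, multiples of $I$ may be added to gradients freely. Let
$$\mathcal P:=\operatorname{span}_{\mathbb R}\{(a_1X_a^{k-1},a_2X_a^{k-1}):a\in\mathbb R^2,\ 1\le k\le d\}.$$
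By (c), the pairs $(S_{i-1,j},S_{i,j-1})$ with $1\le i+j\le d$ form a basis of $\mathcal P$. Thus $\dim\mathcal P=d(d+3)/2$.

*The space $\mathcal P$ is spanned by $(I,0)$, $(0,I)$ and the gradients of the $H_p$.* These gradients belong to $\mathcal P$, because $\operatorname{sgn}Y_p$ is a polynomial in $Y_p$ of degree less than $d$. Conversely, take a traceless variation $(\dot\rho,\dot\sigma)$ with $\dot H_p=0$ for all regular $p$.

By (a), there is an interval of priors on which $Y_p$ has exactly one negative eigenvalue $\lambda(p)$. There $H_p=\operatorname{Tr}Y_p-2\lambda(p)$, so $\dot\lambda(p)=0$. The polynomial $\Delta(x,p):=\det(xI-Y_p)$ is irreducible by (b), and $\dot\Delta$ vanishes at infinitely many of its zeros. Hence $\Delta$ divides $\dot\Delta$. Since $\dot\Delta$ has smaller degree in $x$, it is zero. All $\operatorname{Tr}Y_p^k$ are then stationary, and by homogeneity so are all $\operatorname{Tr}X_a^k$. The variation therefore annihilates $\mathcal P$, which proves the claim.

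*The form $\omega$ vanishes on $\mathcal P$.* If $a,a'\in\mathbb R^2$ are independent, then $\rho$ and $\sigma$ are real combinations of $X_a$ and $X_{a'}$. Hence $\operatorname{Tr}\rho X_a^kX_{a'}^l$ and $\operatorname{Tr}\sigma X_a^kX_{a'}^l$ are real. The dependent case follows by continuity. Thus condition 2 implies condition 1.

*The space $\mathcal P$ is maximal.* The gradients of invariant functionals lie in
$$\mathcal W:=\{(G_1,G_2):[\rho,G_1]+[\sigma,G_2]=0\},$$
which contains $\mathcal P$ and $\mathcal K$. By (b), only scalars commute with both states. The defining equation therefore has rank $d^2-1$, and $\dim\mathcal W=d^2+1$.

The space $\mathcal W$ is the $\omega$-orthogonal complement of $\mathcal D:=\{(nA,mA):A=A^\dagger\}$. So the radical of $\omega|_{\mathcal W}$ is
$$\mathcal W\cap(\mathcal D+\mathcal K)=(\mathcal W\cap\mathcal D)+\mathcal K .$$
The space $\mathcal W\cap\mathcal D$ is given by $[n\rho+m\sigma,A]=0$. It has dimension $d$ and shares $(nI,mI)$ with $\mathcal K$. Hence the radical has dimension at most $3d-1$, and every isotropic subspace of $\mathcal W$ has dimension at most
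$$\tfrac12\big((d^2+1)+(3d-1)\big)=\dim\mathcal P.$$
Under condition 1, the space $\mathcal P+\mathbb R(G_1,G_2)$ is isotropic, so it equals $\mathcal P$. This gives condition 2.

*The fidelity.* It equals $\min_{R>0}\frac12(\operatorname{Tr}\rho R+\operatorname{Tr}\sigma R^{-1})$. Up to multiples of $I$, its gradient is therefore $\frac12(R,R^{-1})$, where $R\rho R=\sigma$. For $d\ge3$, the pair $(\rho\sigma+\sigma\rho,\rho^2)$ lies in $\mathcal P$. The value of $\omega$ on these two pairs is
$$\frac1{2n}\operatorname{Im}\operatorname{Tr}\rho^2R^2\rho R=\frac1{12in}\operatorname{Tr}[\rho,R]^3 .$$
This is nonzero when $\rho$ is diagonal with distinct entries, $R$ is diagonal outside its first $3\times3$ block, and $R_{12}R_{23}R_{31}\notin\mathbb R$. Being real analytic in $(\rho,\sigma)$, it is nonzero almost everywhere. ∎

## 6 Discussion

The Helstrom curve of two unknown states can be measured as one object. The Bethe measurement attains the Cramér–Rao type bounds of the curve and of its smooth averages together. Its finite-size correction has the optimal order, and no independent invariant quantity can be added.

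The number of states matters here. For three states with $n$ copies each, the overlaps $\operatorname{Tr}\rho\sigma$ and $\operatorname{Tr}\rho\tau$ already have the obstruction $n^{-1}\operatorname{Im}\operatorname{Tr}\rho\sigma\tau$.

Theorem 5(2) answers the statistical part of the question on unknown $\sigma$ in [1]. We have not bounded the time complexity of the Bethe measurement, and an efficient circuit for it remains to be found. We also do not know whether the second term in (8) can be removed.

## Appendix A. Evaluation of finite-size effect: Proof of Theorem 4

### A.1 Preparation

Let $F$ be an entire function of two matrices. We represent its derivative at $(\rho,\sigma)$, of order $i$ in the first argument and $j$ in the second, by an operator $\partial^{ij}F$ on $(\mathbb C^d)^{\otimes(i+j)}$. The derivative in the directions $A_1,\dots,A_{i+j}$ is $\operatorname{Tr}\partial^{ij}F\,(A_1\otimes\cdots\otimes A_{i+j})$. We define a seminorm by
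$$\mathcal N(F)^2:=\sum_{i+j\ge2}\frac{(e/n)^i(e/m)^j}{i!\,j!}\|\partial^{ij}F\|^2_{\rho^{\otimes i}\otimes\sigma^{\otimes j}}.$$

For a polynomial $P$ of degree at most $N$, let $U[P]$ be the $\mathfrak S_n\times\mathfrak S_m$-invariant operator whose expectation is $P$ for all pairs of states. It is unique, because the states $\rho^{\otimes n}\otimes\sigma^{\otimes m}$ span the invariant operators. In particular, $U[\operatorname{Tr}X_a^k]$ is the element (3) of $\mathcal B$. The next lemma is the two-sample form of the quantum Hoeffding decomposition [15].

**Lemma 11.** $\|U[P]-\mathcal L[P]\|_\Omega\le\mathcal N(P)$.

*Proof.* On a factor with state $\tau$, the map $A\mapsto A-(\operatorname{Tr}\tau A)I$ is the orthogonal projection onto the complement of $I$ for the norm $\|\cdot\|_\tau$. Let $P_{ij}$ result from applying it to each factor of $\partial^{ij}P$. With $(n)_i:=n!/(n-i)!$, we have
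$$U[P]=\sum_{S,T}\frac{(P_{|S|,|T|})^{(S\cup T)}}{(n)_{|S|}(m)_{|T|}},$$
where $S$ and $T$ run over sets of copies of $\rho$ and $\sigma$. Indeed, the right-hand side is invariant, and its expectation at $(\rho',\sigma')$ is the Taylor expansion of $P$ around $(\rho,\sigma)$.

The summands are mutually orthogonal, and those with $|S|+|T|\le1$ add up to $\mathcal L[P]$. The rest have total squared norm
$$\sum_{i+j\ge2}\frac{\|P_{ij}\|^2_{\rho^{\otimes i}\otimes\sigma^{\otimes j}}}{i!\,j!\,(n)_i(m)_j}.$$
Projections do not increase norms, and $(n)_i\ge(n!)^{i/n}\ge(n/e)^i$. ∎

### A.2 Traces of exponentials

We set
$$L:=\frac{\log d}{20},\qquad K:=L\max\{N/d,\sqrt N\}.$$
Then $K/N\le L/\sqrt d\le1/25$ and $K\mathcal E=d/(400L)$. For $s\in\mathbb A$ and a real measurable function $\gamma$ with $|\gamma|\le2$, we define
$$F_\gamma[s]:=\int_0^1\gamma(u)\operatorname{Tr}\big(e^{-uX_s}-I+uX_s\big)\frac{du}{u^2}=\sum_{k\ge2}c_k\operatorname{Tr}X_s^k .$$
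The coefficients satisfy $|c_k|\le2/k!$. The corresponding estimator is
$$\hat F_\gamma[s]:=\sum_{k=2}^Nc_kU[\operatorname{Tr}X_s^k]\in\mathcal B.$$

**Lemma 12.** *If $q(s)\le K$, then $\|\hat F_\gamma[s]-\mathcal L[F_\gamma[s]]\|_\Omega\le ce^{6L}$.*

As in [5], we combine the Hoeffding decomposition with a second moment bound for sums of cycles. The dissipation estimate (11) allows us to treat the non-normal matrix $X_s$ with no bound on the largest eigenvalues of the states.

*Proof.* We abbreviate $X=X_s$ and $F=F_\gamma[s]$.

*Dissipation.* Put
$$\Gamma:=e\Big(\frac{|s_1|^2}n\rho+\frac{|s_2|^2}m\sigma\Big),\qquad g(v):=\|e^{-vX}\|_\Gamma .$$
The assumption gives $|s_j|^2\le K\operatorname{Re}s_j$, and hence $|s_j|\le K$. Therefore
$$\Gamma\le\frac{eK}{2N}(X+X^\dagger),\qquad\operatorname{Tr}\Gamma\le\frac{2eK^2}N,\qquad\|X\|\le2K. \tag{10}$$
The derivative of $e^{-vX}e^{-vX^\dagger}$ is $-e^{-vX}(X+X^\dagger)e^{-vX^\dagger}$. It follows that
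$$\int_0^\infty e^{-vX}\Gamma e^{-vX^\dagger}dv\le\frac{eK}{2N}I\le\frac12I. \tag{11}$$

Define $M:=\int_0^\infty e^{-Lv}e^{-vX}\Gamma e^{-vX^\dagger}dv$. Then $0\le M\le I/2$. By (10), (11) and $\|e^{-vX}\|\le1$, we have
$$\operatorname{Tr}M\le\min\Big\{\frac{edK}{2N},\frac{2eK^2}{NL}\Big\}\le2eL,\qquad\int_0^1g^2\le e^L\operatorname{Tr}M\le ce^{2L}. \tag{12}$$

*Derivatives.* For an entire function $\psi$, let $D_r$ represent the $r$-th derivative of $X\mapsto\operatorname{Tr}\psi(X)$. It commutes with permutations. The chain rule and the binomial expansion of $\Gamma^{\otimes r}$ show that $G=\operatorname{Tr}\psi(X_s)$ satisfies
$$\mathcal N(G)^2=\sum_{r\ge2}\frac{\|D_r\|^2_{\Gamma^{\otimes r}}}{r!},\qquad\|\mathcal L[G]-G\|_\Omega\le\|D_1\|_\Gamma. \tag{13}$$

The derivative of $\operatorname{Tr}e^{-uX}$ in the direction $A_1$ is $-u\operatorname{Tr}e^{-uX}A_1$. We differentiate it $r-1$ more times by the Dyson expansion. For $G=F$ and $r\ge2$, this gives $D_r=(-1)^rW_rB_r$. Here $W_r$ is the sum of the $(r-1)!$ cycles of length $r$ in $\mathfrak S_r$, and
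$$B_r:=\int_{v\in\mathbb R_+^r,\ |v|\le1}\frac{\gamma(|v|)}{|v|}\,e^{-v_1X}\otimes\cdots\otimes e^{-v_rX}\,dv,\qquad|v|:=\sum_lv_l .$$

For $r=2$, the operator $W_2$ is unitary. Hilbert's integral inequality and (12) give
$$\|D_2\|_{\Gamma^{\otimes2}}\le2\int_0^1\!\!\int_0^1\frac{g(v)g(v')}{v+v'}\,dv\,dv'\le2\pi\int_0^1g^2\le ce^{2L}.$$

For $r\ge3$, we have $\int_{|v|\le1}|v|^{-2}dv\le1/(r-1)!$. The operator Cauchy–Schwarz inequality with the weight $e^{-L|v|}$ yields
$$B_r\Gamma^{\otimes r}B_r^\dagger\le\frac{4e^L}{(r-1)!}M^{\otimes r}.$$
Every $\operatorname{Tr}\pi M^{\otimes r}$ is nonnegative, and each permutation occurs at most $(r-1)!$ times in $W_r^2$. Hence
$$\operatorname{Tr}W_r^2M^{\otimes r}\le(r-1)!\sum_{\pi\in\mathfrak S_r}\operatorname{Tr}\pi M^{\otimes r}=(r-1)!\,r!\,h_r(M),$$
where $h_r(M)$ is the complete symmetric polynomial of degree $r$ in the eigenvalues of $M$. Since $W_r$ is Hermitian and $M\le I/2$, we obtain
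$$\sum_{r\ge3}\frac{\|D_r\|^2_{\Gamma^{\otimes r}}}{r!}\le4e^L\sum_{r\ge0}h_r(M)=\frac{4e^L}{\det(I-M)}\le4e^{L+2\operatorname{Tr}M}\le4e^{12L}.$$
Thus $\mathcal N(F)\le ce^{6L}$.

*Truncation.* For $\psi(x)=x^k$ and $1\le r\le k$, the operator $D_r$ is a sum of $(k)_r$ operators of norm at most $\|X\|^{k-r}$. For $k>N$, (10) gives
$$\sum_{r\ge1}\frac{\|D_r\|^2_{\Gamma^{\otimes r}}}{r!}\le(2K)^{2k}\Big(1+\frac{ek}{2N}\Big)^k\le\Big(\frac{4Kk}N\Big)^{2k}\le(2^{-k}k!)^2 .$$
The last step uses $k^k\le e^kk!$ and $4eK/N\le1/2$. Likewise, $|\operatorname{Tr}X^k|\le d\,2^{-k}k!$.

The omitted part $T:=\sum_{k>N}c_k\operatorname{Tr}X_s^k$ therefore satisfies
$$\mathcal N(T)+\|\mathcal L[T]\|_\Omega\le cd\,2^{-N}\le c .$$
Lemma 11, applied to $F-T$, completes the proof. ∎

We will also use the functional
$$\Psi[s]:=\int_{1/2}^1\operatorname{Tr}e^{-uX_s}\,\frac{2\,du}u .$$
For $\gamma(u)=2u\mathbf 1_{[1/2,1]}(u)$, it equals $F_\gamma[s]+2d\log2-s_1-s_2$ on pairs of states. We define $\hat\Psi[s]$ by replacing $F_\gamma$ with $\hat F_\gamma$. When $q(s)\le K$, the bounds (12) and (13) give
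$$\|\mathcal L[\Psi[s]]-\Psi[s]\|_\Omega\le2\int_{1/2}^1g\le ce^L .$$
Together with Lemma 12, this shows that
$$\|\hat\Psi[s]-\Psi[s]\|_\Omega\le ce^{6L}\qquad\text{for }q(s)\le K. \tag{14}$$
For every $s\in\mathbb A$, we also have $|\Psi[s]|\le2d$, because $e^{-uX_s}$ is a contraction.

### A.3 Proof of Theorem 4

For $\lambda>0$, we have $q(\lambda a)=\lambda q(a)$ and
$$\Phi_{\lambda a}=\lambda\Phi_a+(a_1+a_2)\lambda\log\lambda .$$
We impose the same rule on $\hat\Phi_a$, so it suffices to treat $q(a)=K$. Since $K\mathcal E=d/(400L)$, the bounds (4) will follow from
$$|b_a|\le\frac{cd}L,\qquad\|\hat\Phi_a-\mathcal L[\Phi_a]-b_a\|_\Omega\le c\sqrt d. \tag{15}$$

*Decomposition.* Let $\chi(u):=\min\{1,\max\{0,2u-1\}\}$. For $\operatorname{Re}x>0$, the function
$$\int_0^1(1-\chi(u))(e^{-ux}-1+ux)\frac{du}{u^2}+\int_0^\infty\chi(u)e^{-ux}\frac{du}{u^2}$$
has second derivative $1/x$. It therefore equals $x\log x-\alpha_0-\alpha_1x$ for absolute real constants $\alpha_0,\alpha_1$. Consequently,
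$$\Phi_a=\alpha_0d+\alpha_1(a_1+a_2)+F_{1-\chi}[a]+R,$$
where
$$R:=\int_0^\infty\chi(u)\operatorname{Tr}e^{-uX_a}\frac{du}{u^2}=\int_1^\infty\Psi[ta]\frac{dt}{t^2}.$$
By (13) and (11) with $s=a$, the linear part of $R$ is small:
$$\|\mathcal L[R]-R\|_\Omega\le\int_{1/2}^\infty g(u)\frac{du}u\le\Big(2\int_0^\infty g^2\Big)^{1/2}\le\sqrt d. \tag{16}$$

*Approximation of $R$.* For $t>1$, the point $ta$ is outside the range of (14). We move it into that range by a Möbius map and a contour shift. Related complex-analytic tradeoffs between bias and variance appear in classical functional estimation [18]. Put
$$s_j(t,\zeta):=\frac{ta_j}{1+ta_j\zeta/(LK)}.$$
When $a_j\ne0$, we have
$$K\operatorname{Re}\frac1{s_j(t,\zeta)}\ge\frac1t+\frac{\operatorname{Re}\zeta}L .$$
Hence $\varphi_t(\zeta):=\Psi[s(t,\zeta)]$ is holomorphic and bounded by $2d$ on $\operatorname{Re}\zeta>-L/t$, and $\varphi_t(0)=\Psi[ta]$. Moreover, $q(s(t,\zeta))\le K$ on the line $\operatorname{Re}\zeta=L$.

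Let $J(\theta):=\frac3{2\pi}(\sin\theta/\theta)^4$. This is an even probability density with finite variance. Cauchy's estimate gives $|\varphi_t''|\le4dt^2/L^2$ on the imaginary axis, and so
$$\Big|\int_{\mathbb R}J(\theta)\varphi_t(i\theta)\,d\theta-\varphi_t(0)\Big|\le cd\min\{1,t^2/L^2\}.$$
We define
$$\tilde R:=\int_1^\infty\!\!\int_{\mathbb R}J(\theta)\varphi_t(i\theta)\,d\theta\,\frac{dt}{t^2},\qquad b_a:=\tilde R-R .$$
Since $\int_0^\infty\min\{1,t^2/L^2\}t^{-2}dt=2/L$, the first bound in (15) holds.

*The estimator.* The function $J$ is entire and satisfies $|J(\theta-iy)|\le e^{4|y|}\min\{1,\theta^{-4}\}$. Shifting the contour gives
$$\tilde R=\int_1^\infty\!\!\int_{\mathbb R}J(\theta-iL)\,\Psi[s(t,L+i\theta)]\,d\theta\,\frac{dt}{t^2}.$$
Let $\hat R\in\mathcal B$ be the same integral with $\hat\Psi$ in place of $\Psi$. By (14),
$$\|\hat R-\tilde R\|_\Omega\le ce^{4L}e^{6L}=c\sqrt d. \tag{17}$$
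Finally, we define
$$\hat\Phi_a:=\alpha_0d+\alpha_1(a_1+a_2)+\hat F_{1-\chi}[a]+\hat R .$$
This operator does not depend on the states. The substitution $\theta\mapsto-\theta$ shows that $\hat\Phi_{\bar a}=\hat\Phi_a^\dagger$ and $b_{\bar a}=\overline{b_a}$. We have
$$\hat\Phi_a-\mathcal L[\Phi_a]-b_a=\big(\hat F_{1-\chi}[a]-\mathcal L[F_{1-\chi}[a]]\big)+(\hat R-\tilde R)-(\mathcal L[R]-R).$$
Lemma 12, (17) and (16) bound the three terms by $c\sqrt d$. This proves (15). ∎

## Appendix B. Integral representations: Proof of Theorem 5

*Part 1.* Under the prior $(1-p,p)$, the Holevo information is
$$(1-p)\Phi_{(1,0)}+p\Phi_{(0,1)}-\Phi_{(1-p,p)} .$$
Its cost is at most $2$.

*Part 2.* Put $r=1/(2\kappa)$, and consider the open set $\rho<2\kappa\sigma$. There, $z\rho+\sigma$ has positive definite real part for $|z|\le r$. The function
$$h(z):=\operatorname{Tr}(z\rho+\sigma)\log(z\rho+\sigma)$$
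is holomorphic near this disc, and $D(\rho\|\sigma)=\Phi_{(1,0)}+1-h'(0)$. Since $\int_{-\pi}^\pi h(re^{i\vartheta})e^{i\vartheta}d\vartheta=0$, Cauchy's formula can be written as
$$h'(0)=\frac1{i\pi r}\int_{-\pi}^\pi h(re^{i\vartheta})\sin\vartheta\,d\vartheta .$$
For $|\vartheta|<\pi$, take $a=(re^{i\vartheta/2},e^{-i\vartheta/2})$. Then $q(a)=1/\cos(\vartheta/2)$, and
$$h(re^{i\vartheta})=e^{i\vartheta/2}\Phi_a+\tfrac{i\vartheta}2(1+re^{i\vartheta}).$$
The factor $\sin\vartheta$ cancels the singularity of $q(a)$. The total cost is at most $1+8/(\pi r)\le c\kappa$.

*Part 3.* For $z=p+iy$ with $y>0$, put $a(z):=(i(1-z),-iz)$. Both components have real part $y$. Thus $q(a(z))\le5/y$ when $-1\le p\le2$ and $y\le1$.

The function $\phi(z):=\Phi_{a(z)}$ is holomorphic in the upper half-plane. It extends continuously to the real line, because $x\log x$ is continuous on $\operatorname{Re}x\ge0$. Since $X_{a(p)}=iY_p$ and $\operatorname{Re}[ix\log(ix)]=-\pi|x|/2$ for real $x$, we have
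$$H_p=-\frac2\pi\operatorname{Re}\phi(p).$$

We now use the Helffer–Sjöstrand method [19]. Fix a smooth function $\xi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and put
$$\tilde w(p,y):=(w(p)+iyw'(p))\,\xi(y/\eta).$$
Integration by parts and $(\partial_p+i\partial_y)\phi=0$ give
$$\int w(p)\phi(p)\,dp=i\iint_{y>0}\phi(p+iy)\,(\partial_p+i\partial_y)\tilde w\;dp\,dy,$$
where
$$(\partial_p+i\partial_y)\tilde w=iyw''\xi(y/\eta)+\frac i\eta(w+iyw')\xi'(y/\eta).$$
The integral of the modulus of this function against $5/y$ is at most $cQ$.

*Part 4.* If $(2\kappa)^{-1}\sigma<\rho<2\kappa\sigma$, then $Y_p$ is semidefinite outside the interval $[\frac1{1+2\kappa},\frac{2\kappa}{1+2\kappa}]$. Hence $H_p=|1-2p|$ outside this interval. Multiply the weight in (1) by a smooth cutoff that equals $1$ on the interval and has compact support in $(0,1)$. The result is a $C^2$ function $w$ that depends only on $f$ and $\kappa$. On this open set of pairs, $D_f-H[w]$ is constant, so Part 3 applies. ∎

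## Appendix C. Joint asymptotic normality: Proof of Theorem 6

The estimator is linear in $(F_0,\mu)$. By the Cramér–Wold device, it is enough to treat one functional $F$. Put
$$A:=\sqrt n(\hat F-F),\qquad B:=\sqrt n(\mathcal L[F]-F).$$
The observable $B$ is a normalized sum of independent terms. Its distribution converges to the stated Gaussian by the classical central limit theorem.

For $t>0$, Duhamel's formula gives
$$\big|\operatorname{Tr}\Omega(e^{itA}-e^{itB})\big|\le\int_0^t\|A-B\|_{\Omega_u}\,du,\qquad\Omega_u:=e^{iuB}\Omega e^{-iuB}.$$
Here $\Omega_u=\rho_u^{\otimes n}\otimes\sigma_u^{\otimes n}$, and $(\rho_u,\sigma_u)$ lies within $O(n^{-1/2})$ of $(\rho,\sigma)$, uniformly for $u\le t$.

Let $\mathcal L_u[F]$ be the linearization at $(\rho_u,\sigma_u)$. By (5), $\|\hat F-\mathcal L_u[F]\|_{\Omega_u}=O(1/n)$. Since $F$ is $C^1$, the mean and the standard deviation of $\mathcal L_u[F]-\mathcal L[F]$ in $\Omega_u$ are both $o(n^{-1/2})$. The integral therefore tends to zero, and $A$ and $B$ have the same limiting characteristic function. ∎
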